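# Sharp Local Rates for Regularized Proximal Limited Memory BFGS Methods: The Exceptional Role of Memory Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal limited memory BFGS methods start their updates from a multiple of the identity. In sparse optimization, the usual choice of this multiple can stay far above the curvature on the support of the solution. If the method is globalized by regularization, only the stored curvature pairs can make up for this. We determine how far they do so in the method of Kanzow and Lechner. Let the loss be convex with a $\Gamma$-Lipschitz gradient, and let its Hessian on the support have eigenvalues in $[\ell,L]$. For large $\Gamma/L$, the worst-case asymptotic number of iterations per digit is (a) of order $\sqrt{L\Gamma}/\ell$ for memory two, and (b) of order $\Gamma/\ell$, as for the proximal gradient method, for every other fixed memory. In particular, a third pair can destroy the gain obtained from the second. This already happens for $\ell_1$-regularized least squares problems.

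***AMS Subject Classifications:*** 65K05, 90C06, 90C25, 90C53

## 1 Introduction

The subject of this paper is the sparse optimization problem
$$\min_x\ \psi(x):=f(x)+\varphi(x),\qquad \varphi(x):=\lambda\|x\|_1, \tag{1}$$
where $\lambda>0$ and $f:\mathbb R^n\to\mathbb R$ has a Lipschitz continuous gradient. Kanzow and Lechner [6] solve such problems by a proximal quasi-Newton method without a line search. Its model Hessian is $B_k+\mu_kI$, where $\mu_k$ is adapted by a ratio test. In the BFGS version, $B_k$ is obtained from $\gamma_kI$ by updates with the last $m$ pairs $(s,y)$ of steps and gradient differences. As in [11], the newest pair defines the scaling
$$\gamma_k=\frac{y^Ty}{s^Ty}. \tag{2}$$

Near a nondegenerate solution, the steps are confined to its support. The relevant curvature is then that of the reduced Hessian, whose eigenvalues lie in some interval $[\ell,L]$. The vector $y$, however, also has entries outside the support, so (2) can remain far above $L$. For example, let $f(x)=\frac12\|Mx-b\|^2$ with $MM^T=\Gamma I$, as for the partial orthogonal transforms of compressed sensing. Then (2) always returns $\Gamma$. If the columns of $M$ have unit length, $\Gamma$ is the undersampling factor, whereas $\ell$ and $L$ may be close to one.

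Regularization only enlarges the model Hessian. We therefore ask: *how much of this overestimate do the stored pairs repair, and how does the answer depend on $m$?*

Existing analyses of proximal limited memory methods [3, 6, 9, 15, 16] use $B_k$ through bounds on its eigenvalues. In our setting, this approach gives a convergence factor $1-c\ell/\Gamma$ and shows no benefit from the memory. Identification of the support is studied in [8, 10].

For smooth quadratic problems with exact line searches, limited memory BFGS terminates finitely for every memory [7]. Asl and Overton [1] study the effect of the scaling on a nonsmooth function. The closest results concern unit steps and full memory. Powell [13] found that, in two variables, BFGS corrects an excessive initial matrix in logarithmically many steps. Rodomanov and Nesterov [14] obtained a logarithmic dependence in every dimension. These arguments do not survive the deletion of old pairs, and we know of no corresponding result for a fixed memory.

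Let $\mathcal R$ be the root convergence factor of the function values. For convex $f$ with a $\Gamma$-Lipschitz gradient, under the nondegeneracy and parameter conditions of Assumption 2.2, we obtain the following worst-case orders as $\Gamma/L\to\infty$.

| memory | $m=1$ | $m=2$ | each fixed $m\ge3$ |
|---|---|---|---|
| $1-\mathcal R$ | $\ell/\Gamma$ | $\ell/\sqrt{L\Gamma}$ | $\ell/\Gamma$ |

The positive result for $m=2$ is independent of the dimension. It needs no convexity once $\gamma_k\le\Gamma$ is known.

The following heuristic may help in reading the proofs. If $\ell=L=1$ and consecutive steps are short and almost parallel, their relative lengths satisfy
$$h_kh_{k+1}\approx h_k^2+\dots+h_{k-m+2}^2+1/\Gamma,$$
with $m-1$ squares on the right. For $m=1$, the steps do not grow. For $m=2$, their squares grow linearly and the path straightens. For $m\ge3$, they grow geometrically, but so do the turning angles, and the path can curl up before it makes progress.

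Section 2 states the method and reduces it to the support. Section 3 proves the rate for memory two. Section 4 shows on least squares problems that this rate is sharp and that memories one and three can be slow. Section 5 treats all $m\ge3$, and Section 6 contains some final remarks.

Notation: $\|\cdot\|$ denotes the Euclidean or spectral norm, $\langle\cdot,\cdot\rangle$ the scalar product, and $\preceq$ the semidefinite order. We put $\kappa:=L/\ell$ and $r(x):=\operatorname{prox}_\varphi(x-\nabla f(x))-x$.

## 2 Preliminaries

We first recall [6, Algorithm 3.1], including the implementation rules from [6, Section 7.1].

**Algorithm 2.1 (Regularized Proximal L-BFGS Method).**

(S.0) Choose $x^0$, positive numbers $\mu_0,\gamma_0,\varepsilon$, and parameters $p_{\min},c_1\in(0,\frac12)$, $c_2\in(c_1,1)$, $0<\sigma_1<1<\sigma_2$. Set $k:=0$.

(S.1) Form $B_k$ from $\gamma_kI$ by BFGS updates with the stored pairs, oldest first. Once a pair is stored, $\gamma_k$ is given by (2). Let $d^k$ minimize $q_k(d)+\frac{\mu_k}2\|d\|^2$, where
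$$q_k(d):=f(x^k)+\nabla f(x^k)^Td+\tfrac12d^TB_kd+\varphi(x^k+d).$$
Put $\operatorname{pred}_k:=\psi(x^k)-q_k(d^k)$ and $\operatorname{ared}_k:=\psi(x^k)-\psi(x^k+d^k)$.

(S.2) If $\operatorname{pred}_k\le p_{\min}\|d^k\|\|r(x^k)\|$ or $\operatorname{ared}_k\le c_1\operatorname{pred}_k$, the iteration is *unsuccessful*. Keep the iterate, the scaling and the memory, set $\mu_{k+1}:=\sigma_2\mu_k$, and go to (S.4).

(S.3) Otherwise the iteration is *accepted*, and $x^{k+1}:=x^k+d^k$. If $\operatorname{ared}_k>c_2\operatorname{pred}_k$, it is *highly successful* and $\mu_{k+1}:=\sigma_1\mu_k$. If not, $\mu_{k+1}:=\mu_k$. Store $s=d^k$, $y=\nabla f(x^{k+1})-\nabla f(x^k)$ unless $s^Ty<\varepsilon\|s\|^2$, and retain the last $m$ pairs.

(S.4) Increase $k$ by one and return to (S.1).

The memory is normally empty at the start. In Section 4, we also allow it to contain the pairs formed from points $x^{-m},\dots,x^0$.

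**Assumption 2.2.** Let $0<\ell\le L\le\Gamma$.

(a) The iterates are nonstationary and converge to a stationary point $x^*$ with support $\mathcal I$, and $|\nabla_if(x^*)|<\lambda$ for $i\notin\mathcal I$.

(b) The restriction of $f$ to $E:=\{x\mid x_i=0\ \forall i\notin\mathcal I\}$ is $C^2$ near $x^*$. Its Hessian $A$ at $x^*$ satisfies $\ell I\preceq A\preceq LI$.

(c) $\gamma_k\le\Gamma$ for all large $k$.

(d) $\varepsilon<\ell$ and $p_{\min}\le\frac13\sqrt{\ell/(\Gamma+mL)}$.

If $f$ is convex with a $\Gamma$-Lipschitz gradient, (c) follows from cocoercivity. With the value $p_{\min}=10^{-4}$ used in [6], part (d) permits $(\Gamma+mL)/\ell\le10^7$. We study
$$\mathcal R:=\limsup_{k\to\infty}\big(\psi(x^k)-\psi(x^*)\big)^{1/k}.$$

We identify $E$ with $\mathbb R^{\mathcal I}$. Let $g^k$ be the gradient of $\psi|_E$ at $x^k$, and let $\bar B_k$ be the principal submatrix of $B_k$ indexed by $\mathcal I$.

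**Lemma 2.3.** *Under Assumption 2.2, for all large $k$, we have $x^k,d^k\in E$ and*
$$r(x^k)=-g^k,\qquad(\bar B_k+\mu_kI)d^k=-g^k,\qquad\bar B_k=\tilde B_k+o(1).$$
*Here $\tilde B_k$ is obtained from $\gamma_kI$ by BFGS updates with the pairs $(s,As)$ of the last $m$ accepted steps.*

*Proof.* All stored pairs satisfy $s^Ty\ge\varepsilon\|s\|^2$ and $\|y\|=O(\|s\|)$. The direct and inverse update formulas therefore show that $B_k$ and $B_k^{-1}$ are bounded. For such matrices and Lipschitz continuous $\nabla f$, [6, Lemma 5.1(c) and Proposition 5.3] state that $\|d^k\|=O(\|r(x^k)\|)$ and that $\mu_k$ is bounded. Hence $d^k\to0$, and infinitely many iterations are accepted.

The vector $-\nabla f(x^k)-(B_k+\mu_kI)d^k\in\partial\varphi(x^k+d^k)$ tends to $-\nabla f(x^*)$. By (a), $x^k+d^k$ eventually has the sign pattern of $x^*$. The same is then true of $x^k$, and the first two identities follow.

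For $s\in E$, taking the principal submatrix commutes with the BFGS update, with $y$ replaced by $y_{\mathcal I}$. Since $y_{\mathcal I}=As+o(\|s\|)$, eventually no pair is skipped. The last identity follows from the continuity and scale invariance of the update. ∎

We next introduce the variables
$$w_k:=A^{1/2}(x^k-x^*),\quad v_k:=w_{k+1}-w_k,\quad h_k:=\|v_k\|,\quad u_k:=v_k/h_k,\quad P_k:=I-u_ku_k^T.$$
Whenever they are used, only accepted iterations are numbered. In these variables, the inverse BFGS update is $H\mapsto P_jHP_j+u_ju_j^T$. This projection form is well known; see [5]. Thus $H_k:=A^{1/2}\tilde B_k^{-1}A^{1/2}$ satisfies
$$I-H_k=Q_k^T(I-A/\gamma_k)Q_k,\qquad Q_k:=P_{k-m}\cdots P_{k-1}. \tag{3}$$
In particular,
$$\tfrac\ell\Gamma I\preceq H_k\preceq I\quad\text{and}\quad\tilde B_k\succeq A\qquad\text{if }L\le\gamma_k\le\Gamma. \tag{4}$$
Each update increases the largest eigenvalue by at most $\|As\|^2/s^TAs\le L$, so we always have $\|\tilde B_k\|\le\gamma_k+mL$.

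**Lemma 2.4.** *Under Assumption 2.2, there is $c>0$, depending only on $c_1,c_2,\sigma_1,\sigma_2$, such that the following statements hold for all large $k$.*

*(a) Iteration $k$ is highly successful if $\gamma_k\ge L$ or $\mu_k\ge\bar\mu:=L/(1-c_2)$. Moreover, $\mu_k\le\sigma_2\bar\mu$.*

*(b) An accepted iteration multiplies $\psi(x^k)-\psi(x^*)$ by at most $1-c\ell/(\gamma_k+mL)$.*

*(c) At least $ck$ of the first $k$ iterations are accepted.*

*Proof.* With $d=d^k$, Lemma 2.3 gives
$$\operatorname{pred}_k=\tfrac12d^T\bar B_kd+\mu_k\|d\|^2,\qquad\operatorname{ared}_k=\operatorname{pred}_k+\tfrac12d^T(\tilde B_k-A)d+o(\|d\|^2).$$
Hence $\operatorname{ared}_k>c_2\operatorname{pred}_k$ in both cases of (a). In both cases, $\hat B:=\bar B_k+\mu_kI$ has condition number at most $2(\Gamma+mL)/\ell$. Therefore
$$\operatorname{pred}_k\ge\tfrac12d^T\hat Bd\ge\tfrac12\operatorname{cond}(\hat B)^{-1/2}\|d\|\|\hat Bd\|>p_{\min}\|d\|\|r(x^k)\|.$$
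This proves the first claim of (a), and the second follows from the update of $\mu_k$.

For (b), combine $\operatorname{ared}_k\ge c_1\|g^k\|^2/(2\|\hat B\|)$ with $\|g^k\|^2\ge\ell(\psi(x^k)-\psi(x^*))$ and the bound on $\mu_k$.

Finally, $\mu_k=\mu_0\sigma_2^U\sigma_1^S$, where $U$ and $S$ count the unsuccessful and highly successful iterations. Boundedness of $\mu_k$ gives $U\le S\log(1/\sigma_1)/\log\sigma_2+O(1)$, which proves (c). ∎

Consequently, every memory satisfies the standard estimate
$$\mathcal R\le1-\frac{c^2\ell}{\Gamma+mL}. \tag{5}$$

## 3 Local Convergence with Memory Two

In this section we improve (5) for $m=2$. The first lemma concerns scalar sequences. Later, $\tau_k$ will be the sine of a turning angle, and $a_k$ the distance to the minimizer along the previous step.

**Lemma 3.1.** *Let $\eta>0$, $N:=\lceil\eta^{-1/2}\rceil$ and $\delta_0:=1/240$. Let $a_k,\beta_k,h_k>0$ and $\tau_k\in[0,1]$, $0\le k\le73N$, satisfy $\beta_kh_k\ge\eta$ and, for $k<73N$,*
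$$\tau_{k+1}\le\tau_k-\tfrac12\tau_k^3+\beta_k,\qquad a_{k+1}\ge(1-3\tau_k^2)a_k+\tfrac12\beta_k. \tag{6}$$
*Then $\sum a_k^2>\delta_0^2$ or $\sum h_k^2>\delta_0^2$.*

*Proof.* Suppose that both sums are at most $\delta_0^2$, and put $\bar\tau:=(24N)^{-1/2}$.

We first find $i\le72N$ with $\tau_i\le\bar\tau+24a_i$. We may assume that $\tau_k\ge24a_k$ for all $k\le72N$. Then $\xi_k:=\tau_k-2a_k\ge\frac{11}{12}\tau_k>0$, and (6) yields
$$\xi_{k+1}\le\xi_k-\tfrac12\tau_k^3+6\tau_k^2a_k\le\xi_k-\tfrac14\xi_k^3.$$
Thus $\xi_{k+1}^{-2}\ge\xi_k^{-2}+\frac12$ for $k<72N$. It follows that $\xi_{72N}^2\le1/(36N)$ and $\tau_{72N}\le\bar\tau$, so $i=72N$ works.

Let $F_k:=\sum_{j=i}^{k-1}\beta_j$. We claim that
$$a_k\ge\tfrac12a_i+\tfrac14F_k,\qquad\tau_k\le\bar\tau+48a_k\qquad(i\le k\le i+N).$$
If this holds for all earlier indices, then
$$\sum_{j=i}^{k-1}3\tau_j^2\le6N\bar\tau^2+6\cdot48^2\delta_0^2\le\tfrac12.$$
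Every partial product of the factors $1-3\tau_j^2$ is therefore at least $\frac12$, and (6) gives the first inequality. The second follows from $\tau_k\le\tau_i+F_k$.

By Hölder's inequality, $F_{i+j}\ge\eta\sum_{k=i}^{i+j-1}h_k^{-1}\ge\eta j^{3/2}/\delta_0$. Hence
$$\delta_0^2\ge\sum_{j=1}^Na_{i+j}^2\ge\frac{\eta^2N^4}{64\delta_0^2}\ge\frac1{64\delta_0^2},$$
a contradiction. ∎

The next result shows that $O(\sqrt{\Gamma/L})$ steps recover, up to a constant, the decrease guaranteed for one gradient step with stepsize $1/L$. The initially stored directions $u_{-1},u_{-2}$ are arbitrary.

**Proposition 3.2.** *Let $m=2$ and $K:=76\lceil\sqrt{\Gamma/L}\rceil$. Suppose that, for $0\le k<K$, we have $w_k\ne0$, $\gamma_k\in[L,\Gamma]$ and*
$$v_k=-H_kw_k+\zeta_k,\qquad\|\zeta_k\|\le\frac{\ell}{10\Gamma}\|w_k\|, \tag{7}$$
*with $H_k$ given by (3). Then $\|w_K\|^2\le(1-10^{-7}/\kappa)\|w_0\|^2$.*

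*Proof.* By homogeneity, let $\|w_0\|^2=100\kappa$. Put $\eta:=L/\Gamma$ and $\pi_k:=w_k^TH_kw_k$. From (4) and (7),
$$\|H_kw_k\|^2\le\pi_k,\qquad\|\zeta_k\|\le\tfrac1{10}\|H_kw_k\|,\qquad\|\zeta_k\|\|w_k\|\le\tfrac1{10}\pi_k.$$
Thus $0<h_k^2\le1.21\pi_k$ and $\|w_{k+1}\|^2\le\|w_k\|^2-0.79\pi_k$. In particular, the norms decrease, so $\|\zeta_k\|\le\eta$ and $\|\zeta_k\|\|w_k\|\le10\eta$.

Assume that the assertion fails. Then the total decrease is below $10^{-5}$, and
$$\sum\pi_k\le\delta_0^2,\qquad\sum h_k^2\le\delta_0^2. \tag{8}$$
Let $z_k:=Q_kw_k$ and $e_k:=z_k^TAz_k/\gamma_k$. By (3), $\pi_k=\|w_k\|^2-\|z_k\|^2+e_k$, so $\|z_k\|^2\ge81\kappa$. Using $\|Az\|\|z\|\le\sqrt\kappa\,z^TAz$, we obtain
$$e_k\ge81\eta,\qquad\|Az_k\|/\gamma_k\le e_k/9. \tag{9}$$

Now define
$$a_k:=-\langle w_k,u_{k-1}\rangle,\quad b_k:=\langle P_{k-1}w_k,u_{k-2}\rangle,\quad\nu_k:=\langle u_{k-1},u_{k-2}\rangle,$$
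as well as $\tau_k:=\sqrt{1-\nu_k^2}$ and $\beta_k:=e_k/h_k$. Formula (3) becomes
$$H_kw_k=-a_ku_{k-1}+b_kP_{k-1}u_{k-2}+Q_k^TAz_k/\gamma_k,\qquad\pi_k=a_k^2+b_k^2+e_k.$$
Let $k\ge1$. The range of $I-H_{k-1}$ is orthogonal to $u_{k-2}$, so
$$|b_k-a_k\nu_k|=|\langle w_k,u_{k-2}\rangle|\le\|\zeta_{k-1}\|\le\eta.$$
Together with (9), this gives
$$v_k=a_k\big(u_{k-1}-\nu_kP_{k-1}u_{k-2}\big)+\chi_k,\qquad\|\chi_k\|\le2\eta+e_k/9\le e_k/7. \tag{10}$$

The component of (10) along $u_{k-1}$ shows that $|a_k|\le h_k+\|\chi_k\|$. The orthogonal component then yields
$$\tau_{k+1}=\frac{\|P_{k-1}v_k\|}{h_k}\le|\nu_k|\tau_k+\frac{2\|\chi_k\|}{h_k}\le\tau_k-\tfrac12\tau_k^3+\beta_k.$$
This is the first inequality in (6).

For the second, (10) gives $h_k^2\le a_k^2(1+\nu_k^2\tau_k^2)+2h_k\|\chi_k\|$. We also have $b_k^2\ge a_k^2\nu_k^2-2\delta_0\eta$. Therefore
$$h_ka_{k+1}=\pi_k-\langle w_k,\zeta_k\rangle-h_k^2\ge a_k^2\nu_k^4+e_k-11\eta-\delta_0e_k\ge a_k^2\nu_k^4+0.8e_k.$$
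Hence $a_k>0$ for $k\ge2$. For these indices, (10) implies
$$a_k^2/h_k\ge2a_k-h_k\ge(1-\tfrac12\tau_k^2)a_k-\|\chi_k\|.$$
Since $\|\chi_k\|\le\delta_0\beta_k$, we conclude that
$$a_{k+1}\ge(1-\tau_k^2)^2(1-\tfrac12\tau_k^2)a_k+(0.8-\delta_0)\beta_k\ge(1-3\tau_k^2)a_k+\tfrac12\beta_k.$$
As $a_k^2\le\pi_k$, Lemma 3.1 applied from index $2$ onward contradicts (8). ∎

It remains to account for the regularization and for iterations with a small scaling.

**Theorem 3.3.** *Let $m=2$ and let Assumption 2.2 hold. Then*
$$\mathcal R\le1-\frac{c}{\kappa\big(\sqrt{\Gamma/L}+\log\kappa\big)},$$
*where $c>0$ depends only on $c_1,c_2,\sigma_1,\sigma_2$. If $\gamma_k\ge L$ for all large $k$, then $\mathcal R\le1-c\,\ell/\sqrt{L\Gamma}$.*

*Proof.* Let $K'$ be the least integer with $\sigma_1^{K'}\sigma_2\bar\mu\le\ell^2/(20\Gamma)$. Then $K+K'=O(\sqrt{\Gamma/L}+\log\kappa)$. Consider a sufficiently late block of $K+K'$ accepted iterations. We show that it multiplies the objective gap by at most $1-c'/\kappa$, for a constant $c'>0$ as in the statement.

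If some iteration of the block has $\gamma_k<L$, this follows from Lemma 2.4(b).

Otherwise, recall that an unsuccessful iteration has the same scaling as the next accepted one. By Lemma 2.4(a), the block therefore consists of consecutive highly successful iterations. In its last $K$ steps, $\mu_k\le\ell^2/(20\Gamma)$. Lemma 2.3 gives
$$v_k=-(H_k^{-1}+\mu_kA^{-1})^{-1}w_k+o(\|w_k\|), \tag{11}$$
and (4) implies $\|(H_k^{-1}+\mu_kA^{-1})^{-1}-H_k\|\le\mu_k/\ell$. Thus (7) holds. The claim follows from Proposition 3.2 and $\psi(x^k)-\psi(x^*)=(\frac12+o(1))\|w_k\|^2$.

Lemma 2.4(c) now proves the first assertion. If eventually $\gamma_k\ge L$, then $\mu_k\to0$, and blocks of length $K$ suffice. ∎

## 4 Application to Least Squares Problems

We now construct runs along helices. Orbits with a rotational symmetry have been used before in counterexamples for BFGS with line searches [4, 12]. The following lemma turns such an orbit into a run of Algorithm 2.1. From here on, the parameters are understood to satisfy Assumption 2.2(d).

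**Lemma 4.1.** *Let $A$ be diagonal with $\ell I\preceq A\preceq LI$, and let $\Gamma\ge L$. Let $T$ commute with $A$ and be $\varrho\in(0,1)$ times an orthogonal matrix. Suppose that $w_k=T^kw_0\ne0$ satisfies $v_k=-H_kw_k$ with $\gamma_k=\Gamma$.*

*Then there is $f(x)=\frac12\|Mx-b\|^2$ with $MM^T=\Gamma I$ such that, for every small $\mu_0>0$, some run of Algorithm 2.1 started with $m$ stored pairs satisfies Assumption 2.2 and $\mathcal R=\varrho^2$.*

*Proof.* Take $M:=[A^{1/2},D,\dots,D]$ with $N\ge\Gamma/\ell$ copies of $D:=((\Gamma I-A)/N)^{1/2}$. With $\mathbf 1$ the vector of ones, put $x^*:=(\mathbf 1,0)$ and $b:=Mx^*+\lambda A^{-1/2}\mathbf 1$. Then $x^*$ is stationary, the inequalities in Assumption 2.2(a) hold, the reduced Hessian is $A$, and (2) equals $\Gamma$.

On $E$ near $x^*$, the error terms in Lemmas 2.3 and 2.4 vanish. The method is therefore given by (11) without remainder and with $\mu_k=\sigma_1^k\mu_0$. In the variables $W_k:=(T^{-k}w_k,\dots,T^{-k}w_{k-m})$, it reads $W_{k+1}=\Psi(W_k,\mu_k)$. The given orbit is a fixed point $W^*$ of $\Psi(\cdot,0)$, and $\Psi$ is smooth near $(W^*,0)$.

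Let $J:=D_W\Psi(W^*,0)$, and choose $\sigma\in(\sigma_1,1)$ different from the moduli of its eigenvalues. On sequences with the norm $\sup_k\sigma^{-k}\|\Delta_k\|$, the operator $(\Delta_k)\mapsto(\Delta_{k+1}-J\Delta_k)$ has a bounded right inverse. To obtain it, solve forward on the spectral subspace for moduli below $\sigma$ and backward on the complementary one.

The implicit function theorem now gives a solution $W_k=W^*+O(\sigma^k)$ for every small $\mu_0$. By homogeneity, it can be scaled to stay as close to $x^*$ as required. ∎

**Theorem 4.2.** *There are least squares problems and runs as in Lemma 4.1 with the following properties.*

*(a) For $m=2$, any $0<\ell\le L$ and all sufficiently large $\Gamma/L$,*
$$\mathcal R=1-(2+o(1))\frac{\ell}{\sqrt{L\Gamma}}\qquad(\Gamma/L\to\infty),$$
*uniformly in $\kappa$.*

*(b) For $m\in\{1,3\}$ and $A=I$, we have $\mathcal R\ge1-30/\Gamma$. This holds for every $\Gamma>1$ if $m=1$, and for arbitrarily large $\Gamma$ if $m=3$.*

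*Proof.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For $q\in(0,1]$ and $\theta\in(0,\pi/4)$, put
$$w_k:=\varrho^k\big(\sqrt q\,e^{ik\theta},\sqrt{1-q}\big),\qquad\varrho:=\frac{1-q+q\cos2\theta}{1-q+q\cos\theta}.$$
This value of $\varrho$ ensures that
$$w_{k+1}\perp u_{k-1}\quad\text{for all }k. \tag{12}$$
Write $\nu_j:=\langle u_0,u_{-j}\rangle$. By symmetry, it suffices to verify
$$w_1=Q_0^T(I-A/\Gamma)Q_0w_0. \tag{13}$$

(a) Let $A/\Gamma=\operatorname{diag}(\epsilon_1,\epsilon_1,\epsilon_2)$, with entries to be determined. As $\theta\to0$, uniformly in $q$,
$$1-\varrho=\tfrac32q\theta^2(1+O(\theta^2)),\qquad\nu_j=1-\tfrac12j^2\theta^2+O(\theta^4)\quad(j=1,2).$$
The second expansion uses that the last coordinate of $u_k$ is $O(\theta)$. From (12),
$$z:=Q_0w_0=w_0+\varrho\nu_1v_{-1}-\varrho^2\nu_1^2v_{-2}.$$
The vector $z':=w_1-\varrho(\nu_2/\nu_1)v_{-1}$ satisfies $z'\perp u_{-2}$ and $P_{-1}z'=w_1$. Thus (13) holds if $(I-A/\Gamma)z-z'$ is a multiple of $v_{-2}$. This means that
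$$Az/\Gamma=-v_0+\alpha\varrho v_{-1}-\beta\varrho^2v_{-2}$$
for some real $\beta$, where $\alpha:=\nu_1+\nu_2/\nu_1=2-2\theta^2+O(\theta^4)$.

The complex component of this equation is
$$\epsilon_1Z=\alpha-e^{i\theta}-\beta e^{-i\theta},\qquad Z:=\frac1{\varrho-e^{-i\theta}}+\nu_1-\nu_1^2e^{-i\theta}=\frac1{i\theta}+O(1).$$
It determines the real unknowns $\epsilon_1$ and $\beta$. Multiplying by $e^{i\theta}$ and taking imaginary parts gives
$$\epsilon_1=\frac{(\alpha-2\cos\theta)\sin\theta}{\operatorname{Im}(Ze^{i\theta})}=\theta^4(1+O(\theta)).$$
The real part of the original equation then gives $\beta=1-\theta^2+O(\theta^4)$. The last component holds for
$$\epsilon_2=\frac{(1-\varrho)(1+\beta-\alpha)}{1-(1-\varrho)(\nu_1-\nu_1^2)}=(1-\varrho)\theta^2(1+O(\theta^2)).$$

In particular, $\epsilon_2/\epsilon_1=\frac32q(1+O(\theta))$. Apply the Poincaré–Miranda theorem on the rectangle
$$\frac L{2\Gamma}\le\theta^4\le\frac{2L}\Gamma,\qquad\frac1{2\kappa}\le q\le\frac5{6\kappa}.$$
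It provides parameters with $\epsilon_1=L/\Gamma$ and $\epsilon_2/\epsilon_1=1/\kappa$. For these, $1-\varrho=(1+o(1))\ell/\sqrt{L\Gamma}$, and Lemma 4.1 applies.

(b) For $m=1$, take $q=1$. By (12), $P_{-1}w_0=(\cos\theta/\varrho)w_1$. Hence (13) holds if $\tan^2\theta=1/\Gamma$, and then $\varrho^2=(1-1/\Gamma)^2/(1+1/\Gamma)\ge1-3/\Gamma$.

For $m=3$, let $\nu:=\cos\theta\in[0.8,0.9]$ and $q\to0$. The $u_j$ tend to unit vectors in $\mathbb C$ with consecutive angles $\theta$. By (12), the three projections give
$$Q_0w_0=w_0+h_0(b_1u_{-1}+b_2u_{-2}+b_3u_{-3}),$$
where, uniformly in $\nu$,
$$(b_1,b_2,b_3)\to(\nu,\ -\nu^2,\ 1+\nu-2\nu^2-\nu^3).$$
For $\tilde w:=Q_0^TQ_0w_0$, we have
$$\tilde w-w_1=h_0P_{-1}\big[(b_2-\nu_1b_3)u_{-2}+b_3u_{-3}-u_0\big].$$
Its component along $w_1\times u_{-1}$, divided by $h_0$, tends to $(\nu^4+2\nu^3-\nu-1)\sin\theta$. This changes sign on $[0.8,0.9]$. For each small $q$, we can therefore choose $\theta$ such that $w_1=(1-\epsilon)\tilde w$ for some real $\epsilon$.

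By (12), $-\langle w_0,v_0\rangle=h_0^2(1+\varrho\nu_1)$. Taking the scalar product of $w_1=(1-\epsilon)\tilde w$ with $w_0$ thus yields
$$1-h_0^2(1+\varrho\nu_1)=(1-\epsilon)\big(1-h_0^2(b_1^2+b_2^2+b_3^2)\big).$$
At a root of the quartic, the limit of $b_3$ equals $-(1-\nu^2)/\nu$. Consequently,
$$\epsilon/h_0^2=1+\nu-\nu^2-\nu^4-(1-\nu^2)^2/\nu^2+o(1)>0.1.$$
So (13) holds with $\Gamma:=1/\epsilon\to\infty$, and $1-\varrho^2=h_0^2(1+2\varrho\nu_1)\le30/\Gamma$. ∎

## 5 Slow Convergence for Larger Memories

This section shows that the order of (5) is attained for every $m\ge3$. We first treat the scalings as controls in a planar limit of the method. We then construct a convex function for which (2) produces these controls. Throughout, $A=I\in\mathbb R^{3\times3}$, and constants depend only on $m$.

### 5.1 A Planar Model

Let $\delta>0$ be small and write $1/\gamma_k=\delta^2e_k$ with *controls* $e_k>0$. In view of (3), we consider
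$$w_{k+1}=(1-\delta^2e_k)Q_k^TQ_kw_k+\zeta_k,\qquad\|\zeta_k\|\le\delta^3\|w_k\|. \tag{14}$$
Near $(0,0,1)$, use the chart $w=(\delta\xi,1+\delta^2\tau)$ with $\xi\in\mathbb R^2$. If $u_j$ is a positive multiple of $(\nu_j,-\delta o_j)$ with $\nu_j\in\mathbb R^2$, $\|\nu_j\|=1$, represent it by the oriented line
$$\Lambda_j:=\{\xi\mid\langle\nu_j,\xi\rangle=o_j\}.$$

In this chart, $P_j$ maps $(\xi,\tau)$ to $(\xi+b\nu_j,\tau-bo_j)$, where $b=o_j-\langle\nu_j,\xi\rangle+O(\delta^2)$. The scalar factor and the error in (14) change $\xi$ by $O(\delta^2)$ and $\tau$ by $-e_k+O(\delta)$. The new line has
$$(\nu_k,o_k)=(\xi_{k+1}-\xi_k,\ \tau_k-\tau_{k+1})/\|\xi_{k+1}-\xi_k\|.$$
Its position can be read off from the identity
$$-\langle w_k,v_k\rangle=\|w_k\|^2-(1-\delta^2e_k)\|Q_kw_k\|^2+O(\delta^3).$$
Letting $\delta\to0$ gives the following *planar model*.

A state consists of $\xi_k$ and $\Lambda_{k-1},\dots,\Lambda_{k-m}$. Project $\xi_k$ successively onto $\Lambda_{k-1},\dots,\Lambda_{k-m},\dots,\Lambda_{k-1}$ to obtain $\xi_{k+1}$. If $S_k$ is the sum of the squared lengths of the first $m$ moves, then
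$$\Lambda_k=\{\xi\mid\langle\xi-\xi_k,\xi_{k+1}-\xi_k\rangle=S_k+e_k\}, \tag{15}$$
oriented by $\xi_{k+1}-\xi_k$.

Call a state *regular* if $\xi_k\notin\Lambda_{k-1}$. At such states the step is nonzero, the model is continuous, and (14) agrees with it up to $O(\delta)$, locally uniformly. The model commutes with rigid motions. It also commutes with dilations if the controls are multiplied by the square of the dilation factor.

Let $\theta_j$ be the oriented angle from $\nu_{j-1}$ to $\nu_j$. The next lemma will control the numbers $\tan\theta_j$ while the point spirals inward.

**Lemma 5.1.** *Put $T:=2^{m+3}m$. Let positive numbers $t_k$ satisfy $t_0,t_1\le1$ and*
$$t_kt_{k-1}=1-W_k,\qquad W_k:=\prod_{j=1}^{m-1}(1+t_{k-j}^2)^{-1}\qquad(k\ge1). \tag{16}$$
*Then $W_k\le\frac12$ and $1/(2T)\le t_k\le T$ for all large $k$.*

*Proof.* Let $p_k:=t_kt_{k-1}\in(0,1)$. Since $m\ge3$, the Cauchy–Schwarz inequality gives $p_{k+1}\ge1-(1+p_k)^{-2}$. The function on the right is increasing and exceeds its argument on $(0,\frac12]$. Hence eventually $p_k\ge\frac12$, and it remains to prove $t_k\le T$.

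For $k\ge2$, the inequality $W_k\ge W_{k-1}-t_{k-1}^2$ gives $t_k\le t_{k-1}+t_{k-2}$. Thus $M_k:=\max\{t_k,t_{k-1}\}$ at most doubles in each step.

Consider an index interval $[i,i']$ on which $M_k>2m$, with $M_{i-1}\le2m$. Then $M_k\le T/2$ for $i\le k\le i+m$. Since $p_k<1$, the terms $t_i,t_{i+2},\dots$ of the interval exceed $2m$, and the others are below one. Moreover,
$$\Delta_k:=\log\frac{t_k}{t_{k-2}}=\log\frac{1-W_k}{1-W_{k-1}},\qquad\frac{W_k}{W_{k-1}}=\frac{1+t_{k-m}^2}{1+t_{k-1}^2}.$$

If $m$ is even, every large term with $k\ge i+m$ has $t_{k-m}>t_{k-1}$, and hence $\Delta_k<0$. This proves the bound in that case.

If $m$ is odd, we use $W_k\le1/(1+4m^2)$ for $i<k\le i'$. It gives $|\Delta_k|\le1$ for $i+2\le k\le i'$. For $i+m\le k\le i'$, the mean value theorem gives
$$|\Delta_k|\le\frac{|\log(W_k/W_{k-1})|}{4m^2}\le\frac{|\log(t_{k-1}/t_{k-m})|}{2m^2}\le\frac{|\Delta_{k-1}|+|\Delta_{k-3}|+\dots+|\Delta_{k-m+2}|}{2m^2}.$$
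Therefore $\Sigma:=\sum_{k=i+m}^{i'}|\Delta_k|$ satisfies $\Sigma\le(\Sigma+m)/(4m)$. Thus $\Sigma<\log2$, and again $t_k\le T$. ∎

A *launch state* is a state in which $\xi_k=0$, the lines $\Lambda_{k-2},\dots,\Lambda_{k-m}$ pass through the origin, $o_{k-1}=1$, and the $m-1$ angles lie in $(0,\pi/2)$. Carrying out the projections from such a state gives
$$\tan\theta_k=\tan\theta_{k-1}\prod_{j=1}^{m-1}\cos^2\theta_{k-j}. \tag{17}$$

Let $\mathcal K_0$ be the compact set of launch states with all $\tan\theta_j\in[1/(2T),T]$. Among the states with $\xi_k=0$, fix a compact neighborhood $\mathcal K$ of $\mathcal K_0$. We take it so small that its states are regular and that their angles, including the next angle $\theta_k$, lie in $(0,\pi/2)$.

**Proposition 5.2.** *Consider a state in $\mathcal K$ and an open quadrant of the plane. There is a finite sequence of positive controls, passing through regular states, after which the point lies in that quadrant and the state, translated to the origin, lies in the interior of $\mathcal K$.*

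*Proof.* *Step 1: Making the angles small.* The control affects only the offset of the new line. If we let it tend to infinity and rescale, the next state tends to a launch state.

Repeating this operation generates launch states whose angles obey (17). These angles decrease to zero. Their sum is infinite, since otherwise the product of the factors in (17) would have a positive limit. The normals therefore accumulate at every direction.

By continuity, finitely many positive controls lead, up to a dilation, arbitrarily close to any one of these launch states. Its angles may be taken arbitrarily small, and its normals arbitrarily close to a prescribed direction.

*Step 2: Making the lines concurrent.* Number such a launch state so that its newest line is $\Lambda_1$ and its point is $\xi_2=0$. Let $J$ be the rotation by $\pi/2$. On each $\Lambda_j$, use an arclength coordinate $\eta$ in the direction $J\nu_j$. Choose these coordinates so that $\xi_2$ has coordinate $0$ on $\Lambda_0$, and so that $\Lambda_{j-1}\cap\Lambda_j$ has the same coordinate $Y_j$ on both lines. The projection from either of these lines onto the other is
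$$\eta\mapsto\eta+(1-\cos\theta_j)(Y_j-\eta), \tag{18}$$
and it moves the point by $|Y_j-\eta|\sin\theta_j$.

Let $\eta_k$ be the coordinate of $\xi_k\in\Lambda_{k-2}$, and let $\bar\eta_k$ be that of its projection onto $\Lambda_{k-1}$. Then $\xi_{k+1}-\xi_k=a\nu_{k-1}+bJ\nu_{k-1}$, where
$$a=(Y_{k-1}-\eta_k)\sin\theta_{k-1},\qquad b=\eta_{k+1}-\bar\eta_k,\qquad\tan\theta_k=b/a.$$
By (15), a prescribed value of $Y_k$ is produced by the control
$$e_k=a^2+(Y_k-\bar\eta_k)b-S_k. \tag{19}$$

We have $Y_j=0$ for $j\le0$ and, after a dilation, $Y_1=1$. We prescribe $Y_j=2$ for all $j\ge2$.

Let all angles of the launch state tend to zero, and put $\theta:=\theta_1$. We show by induction that, up to step $m+1$, all coordinates visited are $O(\theta^2)$ and that $\theta_j/\theta\to\omega_j>0$ for $j\ge1$. Indeed, (18) gives
$$\frac a\theta\to\omega_{k-1}Y_{k-1},\qquad\frac b{\theta^2}\to\sum_j\omega_j^2Y_j,\qquad\frac{S_k-a^2}{\theta^2}\to\sum_j\omega_j^2Y_j^2,$$
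where $\max\{1,k-m+1\}\le j\le k-1$. Indices $j\le0$ contribute only $o(\theta^2)$, because $Y_j=0$ and $\theta_j\to0$. The first two limits complete the induction. For $2\le k\le m$, (19) yields
$$e_k/\theta^2\to\sum_j\omega_j^2Y_j(2-Y_j)=1.$$

Thus $e_2,\dots,e_m$ are positive, and they make $\Lambda_1,\dots,\Lambda_m$ pass through one point $\xi^*=2J\nu_0+o(1)$. Also, $\theta_2,\dots,\theta_{m+1}$ are small and positive. By Step 1, we can arrange that $\xi^*$ lies in the given quadrant.

All these inequalities are strict. The controls (19) therefore achieve the same from every state produced in Step 1 that is sufficiently close to the launch state. Hence exact concurrency is reached from the original state. We now undo the dilations.

*Step 3: Contracting.* From $k=m+1$ on, keep all lines through $\xi^*$. Put $\rho_k:=\|\xi_k-\xi^*\|$ and $W_k:=\prod_{j=1}^{m-1}\cos^2\theta_{k-j}$. Then
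$$a=\rho_k\sin\theta_{k-1},\qquad b=(1-W_k)\rho_k\cos\theta_{k-1},$$
$$\rho_{k+1}=W_k\rho_k\cos\theta_{k-1},\qquad S_k=\rho_k^2(1-W_k\cos^2\theta_{k-1}).$$
So (19) gives $e_k=0$, all states are regular, and $t_k:=\tan\theta_{k+m}$ satisfies (16). By Lemma 5.1, $\rho_k\to0$, and eventually all tangents lie in $[1/(2T),T]$.

At a late step, choose instead the positive control that puts $\Lambda_k$ at distance one ahead of $\xi_{k+1}$. The resulting state is as close as we wish to $\mathcal K_0$ translated to $\xi^*$. Finally, replace the finitely many zero controls by sufficiently small positive ones. ∎

### 5.2 Realization by a Convex Function

We use the following extension theorem [2]. Let $\Omega\subset\mathbb R^n$, $F:\Omega\to\mathbb R$ and $\mathcal G:\Omega\to\mathbb R^n$ satisfy
$$F(x)-F(x')-\langle\mathcal G(x'),x-x'\rangle\ge\frac1{2\Gamma}\|\mathcal G(x)-\mathcal G(x')\|^2\qquad(x,x'\in\Omega). \tag{20}$$
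Then $F$ extends to a convex function on $\mathbb R^n$ whose gradient is $\Gamma$-Lipschitz and equals $\mathcal G$ on $\Omega$.

**Theorem 5.3.** *For every $m\ge3$, there is $C_m$ with the following property. For every $\Gamma\ge C_m$, there exist a convex $f:\mathbb R^4\to\mathbb R$ with a $\Gamma$-Lipschitz gradient, $\lambda>0$, $x^0$ and $\mu_0>0$ such that Algorithm 2.1, started with an empty memory and $\gamma_0=1$, satisfies Assumption 2.2 with $A=I$ and*
$$\psi(x^{k+1})-\psi(x^*)\ge\Big(1-\frac{C_m}\Gamma\Big)\big(\psi(x^k)-\psi(x^*)\big)\qquad(k\ge m).$$

*Proof.* We shift the indices so that the run starts at $k=-m$. Positive constants $c,C$ are independent of $k$ and of the small parameter $\delta$, and may change from line to line.

*Step 1: Concatenating control sequences.* At a point $w$ near the equatorial plane, use the chart of Section 5.1 with the frame (east, north, $w/\|w\|$) and unit length $\|w\|$. Call a state of (14) *good* if its image in this chart belongs to $\mathcal K$. Moving the base point to another point with bounded chart coordinates acts on planar states as a translation, up to $O(\delta)$.

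Apply Proposition 5.2 with the north-east and the south-east quadrant. By compactness, finitely many control sequences suffice for all of $\mathcal K$. They still work, with uniform margins, if $\delta$ is small and each control is changed by at most a fixed $\iota>0$.

We can thus pass from one good state to the next in *rounds* of bounded length. We move north-east if the latitude is nonpositive, and south-east otherwise. The latitude remains $O(\delta)$, and each round increases the longitude by an amount between $c\delta$ and $C\delta$. Furthermore, for $k\ge0$,
$$c\le e_k\le C,\qquad c\delta\le\frac{h_k}{\|w_k\|}\le C\delta,\qquad1-C\delta^2\le\frac{\|w_{k+1}\|}{\|w_k\|}\le1-c\delta^2. \tag{21}$$

*Step 2: Filling the memory.* Fix a good state $(w_0;u_{-1},\dots,u_{-m})$ with $w_0$ a unit vector on the equator. For large $D$, define the earlier points by $v_j:=D^{-j}u_j$, $-m\le j<0$. Put $\mu_j:=\sigma_1^{j+m}\mu$ with small $\mu>0$.

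We seek reduced gradients $g_j$, $j<0$, satisfying
$$g_j=-(\bar B_j+\mu_jI)v_j.$$
Here $\bar B_{-m}=I$, and $\bar B_j$ is formed, with the scaling (2), from the pairs $(v_i,g_{i+1}-g_i)$, $i<j$. In the unknowns $\hat g_j:=D^jg_j$, these pairs are multiples of $(u_i,D^{-1}\hat g_{i+1}-\hat g_i)$.

At $D^{-1}=\mu=0$, the system is triangular with identity diagonal blocks and has the solution $\hat g_j=-u_j$. The implicit function theorem gives a solution with $g_j=w_j+o(\|w_j\|)$ as $D\to\infty$ and $\mu\to0$.

With a smooth cutoff $\chi$ that equals one near the origin and vanishes outside the ball of radius $\frac12$, put
$$F(w):=\tfrac12\|w\|^2+\sum_{j<0}\langle g_j-w_j,w-w_j\rangle\,\chi\Big(\frac{w-w_j}{\|w_j\|}\Big).$$
Then $\nabla F(w_j)=g_j$ and $\nabla^2F=I+o(1)$ uniformly. On the unit ball, $F(w)=\frac12\|w\|^2$.

For $k\ge0$, let $w_{k+1}$ be the regularized L-BFGS iterate for $F$ with $\gamma_k=1/(\delta^2e_k)$. For fixed $\delta$, we choose $D$ so large and $\mu$ so small that (14) holds at every step. Step 1 then applies.

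*Step 3: Separating the iterates.* We use the freedom in the controls to ensure that
$$\|w_j-w_k\|\ge c\delta\|w_j\|\qquad(0\le j<k). \tag{22}$$
For any fixed $C$, only a bounded number $N$ of iterates lie within $C\delta\|w_k\|$ of $w_k$. Indeed, by (21) their indices differ from $k$ by $O(1/\delta)$. This allows only boundedly many revolutions around the equator, and each revolution contributes boundedly many such iterates.

At step $k$, consider $N+1$ equally spaced controls in the admissible interval of length $2\iota$. By (15), the corresponding lines are, up to $O(\delta)$, parallel with spacing at least $c$. One of the planes $u_k^\perp$ therefore has distance at least $c\delta\|w_k\|$ from all nearby $w_j$ with $j\le k$. We choose that control.

By (14), $w_{k+2}$ lies within $\delta^3\|w_k\|$ of this plane, so it is separated from $w_0,\dots,w_k$. It is separated from $w_{k+1}$ by (21). This proves (22).

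*Step 4: Constructing $f$.* We now choose the fourth gradient components $G_k$. Put $G_0:=0$ and, for $k\ge0$,
$$G_{k+1}:=G_k\pm h_k\sqrt{\gamma_{k+1}-1},$$
with the sign opposite to that of $G_k$, and with either sign if $G_k=0$. Then (2) returns $\gamma_{k+1}$. By (21), the increments lie between $c\|w_k\|$ and $C\|w_k\|$. Induction gives $|G_k|\le2C\|w_k\|$ for small $\delta$.

For $j<0$, give all $G_j$ a common value of size $O(D/\delta)$, chosen so that (2) returns $\gamma_0$. This does not change the earlier scalings.

By (22), the map $w_k\mapsto G_k$ is $(C/\delta)$-Lipschitz. Extend it to a function $G$ on $\mathbb R^3$ with the same constant; then $G(0)=0$. Since $\frac12I\preceq\nabla^2F\preceq2I$, the functions $F$ and $\mathcal G:=(\nabla F,G)$ satisfy (20) on $\mathbb R^3\times\{0\}$ with $\Gamma=C'/\delta^2$ for a constant $C'$. Every sufficiently large $\Gamma$ has this form. Let $\tilde f$ be the convex extension, and put
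$$x^*:=(t,t,t,0),\qquad f(x):=\tilde f(x-x^*)-\lambda(x_1+x_2+x_3).$$

The full matrices $B_k$ do not depend on $t$ or $\lambda$, and $\|B_k\|\le(m+1)\Gamma$. Choose $\lambda$ larger than all numbers $|G_k|+\|B_k\|h_k$. Choose $t$ so large that all $x^k:=x^*+(w_k,0)$ have three positive entries and $r(x^k)=-(\nabla F(w_k),0)$. Then $(v_k,0)$ satisfies the optimality condition of the subproblem in (S.1).

For $k<0$, both $\bar B_k+\mu_kI$ and $\nabla^2F$ equal $I+o(1)$, so these iterations are highly successful. For $k\ge0$, the proof of Lemma 2.4(a) applies. Its error terms are arbitrarily small for $k<m$ and vanish afterwards. No pair is skipped, since $\varepsilon<1$.

Thus Algorithm 2.1 generates the points $x^k$. For $k\ge0$, we have $\psi(x^k)-\psi(x^*)=\frac12\|w_k\|^2$, and (21) proves the assertion. ∎

Multiplying $\psi$ and the initial values $\mu_0,\gamma_0$ by $\ell$ turns the examples with $A=I$ into examples with $A=\ell I$. The table in Section 1 therefore follows from (5) and Theorems 3.3, 4.2 and 5.3.

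## 6 Final Remarks

Among all fixed memories, only $m=2$ improves the worst-case order of the local rate when the scaling overestimates the reduced curvature. It replaces the overestimation factor $\Gamma/L$ by its square root, and this is sharp.

Sections 2 and 3 use only that the scalings are bounded away from zero, are at most $\Gamma$, and are kept in unsuccessful iterations. They therefore also cover smooth minimization with a fixed initial matrix $\Gamma I$. They also show how to avoid the loss. If (2) is replaced by $s^Ty/s^Ts$, then $\gamma_k\le L+o(1)$, and (5) gives $1-\mathcal R\ge c/(m\kappa)$ for some $c>0$. By Sections 4 and 5, no fixed memory provides such a guarantee with the scaling (2).

Our lower bounds concern the worst case and say nothing about typical runs. The least squares examples, which supply the lower bounds for $m=1,2$, start with stored pairs. The examples for general $m\ge3$ start with an empty memory, but their loss is not quadratic and the constant $C_m$ is not explicit.

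We do not know whether least squares examples exist for every $m\ge4$, or how fast $m$ must grow with $\Gamma/L$ to recover the logarithmic dependence known for full memory. Regularizers with curvature on the support, such as the group sparse norm in [6], would also require a separate analysis.

## References

[1] A. Asl and M. L. Overton, *Analysis of limited-memory BFGS on a class of nonsmooth convex functions*, IMA J. Numer. Anal., 41 (2021), pp. 1–27.

[2] D. Azagra, E. Le Gruyer, and C. Mudarra, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, J. Funct. Anal., 274 (2018), pp. 3003–3032.

[3] S. Becker, J. Fadili, and P. Ochs, *On quasi-Newton forward-backward splitting: proximal calculus and convergence*, SIAM J. Optim., 29 (2019), pp. 2445–2481.

[4] Y.-H. Dai, *Convergence properties of the BFGS algorithm*, SIAM J. Optim., 13 (2002), pp. 693–701.

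[5] R. M. Gower and P. Richtárik, *Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1380–1409.

[6] C. Kanzow and T. Lechner, *Efficient regularized proximal quasi-Newton methods for large-scale nonconvex composite optimization problems*, arXiv:2210.07644, 2022.

[7] T. G. Kolda, D. P. O'Leary, and L. Nazareth, *BFGS with update skipping and varying memory*, SIAM J. Optim., 8 (1998), pp. 1060–1083.

[8] C.-p. Lee, *Accelerating inexact successive quadratic approximation for regularized optimization through manifold identification*, Math. Program., 201 (2023), pp. 599–633.

[9] C.-p. Lee and S. J. Wright, *Inexact successive quadratic approximation for regularized optimization*, Comput. Optim. Appl., 72 (2019), pp. 641–674.

[10] J. Liang, J. Fadili, and G. Peyré, *Activity identification and local linear convergence of forward-backward-type methods*, SIAM J. Optim., 27 (2017), pp. 408–437.

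[11] D. C. Liu and J. Nocedal, *On the limited memory BFGS method for large scale optimization*, Math. Program., 45 (1989), pp. 503–528.

[12] W. F. Mascarenhas, *The BFGS method with exact line searches fails for non-convex objective functions*, Math. Program., 99 (2004), pp. 49–61.

[13] M. J. D. Powell, *How bad are the BFGS and DFP methods when the objective function is quadratic?*, Math. Program., 34 (1986), pp. 34–47.

[14] A. Rodomanov and Y. Nesterov, *New results on superlinear convergence of classical quasi-Newton methods*, J. Optim. Theory Appl., 188 (2021), pp. 744–769.

[15] K. Scheinberg and X. Tang, *Practical inexact proximal quasi-Newton method with global complexity analysis*, Math. Program., 160 (2016), pp. 495–529.

[16] S. vom Dahl, A. De Marchi, and C. Kanzow, *Proximal limited-memory quasi-Newton methods for nonsmooth nonconvex optimization*, arXiv:2605.11627, 2026.
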